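# When Does Skipping States Degrade a Finite-State Markov Channel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckford showed that restarting the state process of a Markov channel at random times cannot increase the mutual information under iid inputs. We ask what happens if the state process instead advances by a random number of steps, so that the transition matrix $\mathbf P$ becomes $\sum_{k\ge1}a_k\mathbf P^k$, where the law $a$ has finite mean $m$. The mutual information under iid inputs again cannot increase, but the capacity can. Over all finite-alphabet channels with a regular state chain, the supremum of the capacity gain is exactly $m/b$. Here $b$ is the largest number of pairwise disjoint sets of integers that are typical for the renewal process with gap law $a$. For example, keeping each state independently with probability $p$ degrades every channel if and only if $1/p$ is an integer. The extremal channels have large alphabets and state spaces, but as $a$ varies the gain is unbounded even with binary inputs.

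## I. Introduction

In a finite-state Markov channel, a hidden Markov chain that does not depend on the input decides which memoryless channel acts on each symbol [1]. The capacity of such a channel is rarely known, so it is useful to know which changes to the chain can only make the channel worse.

Comparisons of this kind go back to Shannon [2]. For the Gilbert–Elliott channel, Mushkin and Bar-David [3] studied how capacity grows with the memory of the chain. For general chains, Eckford, Kschischang and Pasupathy [4] ordered channels under LDPC decoding by *breaking* the chain, that is, restarting it from its steady state at random times. Eckford [5] proved that breaking also cannot increase the mutual information under iid inputs. His proof imitates a break by a very long pause in transmission, and fills the pause with other transmissions.

This suggests a question. Does a pause of *finite* length also degrade the channel? Suppose that between consecutive channel uses the chain takes $k\ge1$ steps with probability $a_k$, and that neither terminal sees $k$. The steady state is unchanged and the channel merely varies faster, so one expects no gain per use.

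We confirm this expectation for iid inputs, and determine exactly how far it fails for capacity. The supremum of the gain is the mean pause divided by the number of transmissions that can be interleaved without collision (Theorem 1). In particular:

- Replacing $\mathbf P$ by $(1-\mu)\mathbf P+\mu\mathbf P^l$, with $0<\mu<1$, can multiply the capacity by a factor arbitrarily close to $1+\mu(l-1)$. Yet the limit $l\to\infty$ of this operation is a break.
- If each state is kept independently with probability $p$, and otherwise skipped, the supremum of the gain is $1/(p\lfloor 1/p\rfloor)$.
- A finite set of time slots carries at most the capacity per slot, in every Markov channel, if and only if it tiles the integers (Theorem 2).

These statements range over all finite alphabets. Theorem 3 shows that arbitrarily large gains also occur with binary inputs.

The upper bound comes from interleaving, as in [5]. The main work is to show that no better bound holds. For this we show that a Markov channel can exactly imitate finite-memory intersymbol interference, although the model excludes such interference. The tool is the *private simultaneous messages* protocol of Feige, Kilian and Naor [6], in the multiparty form of [7]. We use a standard masked truth table (compare [8]), and only its use as a state process is new. Disjoint copies of a random process have been studied as avoidance couplings [9], [10], and the need for an integer mean parallels the averaging theorem for juggling patterns [11]. We know of no earlier connection between these subjects and the ordering of channels.

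Section II gives the model. Section III defines the skipping operator and the number $b$, and computes $b$ for several laws. Section IV contains the main result and its consequences. Three proofs are placed in the Appendix.

## II. Model

All alphabets are finite, logarithms are to base 2, and $[i,j]$ denotes an interval of integers unless stated otherwise. A *Markov channel* is a pair $\mathsf c=(\mathbf P,W)$. Here $\mathbf P$ is the transition matrix of a regular Markov chain $(S_t)_{t\in\mathbb Z}$, which runs in steady state and is independent of the input. Given the states and inputs, the outputs are independent, and $Y_t$ has law $W(\cdot\mid X_t,S_t)$. The input alphabet is $\mathcal X$, and there is no feedback.

We call the integers *slots*. For a finite set $A$ of slots, write $\mathbf X_A=(X_t)_{t\in A}$, and similarly $\mathbf Y_A$. The conditional law of $\mathbf Y_A$ given the inputs depends only on $\mathbf X_A$. It therefore makes sense to use the channel on $A$ alone.

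## III. Skipping states

### A. Skipping operator

Throughout, $a=(a_1,a_2,\ldots)$ is a probability law on the positive integers with finite mean $m$. Its entropy $H(a)$ is then finite. Define

$$\mathsf c^a=\Big(\sum_{k\ge1}a_k\mathbf P^k,\;W\Big).$$

The new chain is regular and has the same steady state as the old one.

Let $0=\tau_1<\tau_2<\cdots$ have iid gaps with law $a$, independent of the states and inputs, and put $R_n=\{\tau_1,\ldots,\tau_n\}$. Then $(S_{\tau_i})$ is the state process of $\mathsf c^a$. Thus $n$ uses of $\mathsf c^a$ amount to using $\mathsf c$ on the hidden set $R_n$. For any input $\mathbf X$ of length $n$ to $\mathsf c^a$, independence of $\mathbf X$ and $R_n$ gives

$$I(\mathbf X;\mathbf Y)\le I(\mathbf X;\mathbf Y\mid R_n)\le I(\mathbf X;\mathbf Y)+nH(a).\tag{1}$$

**Example 1.** The geometric law $a_k=p(1-p)^{k-1}$ keeps each state independently with probability $p$. The resulting transition matrix is $p\mathbf P(\mathbf I-(1-p)\mathbf P)^{-1}$.

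### B. Disjoint schedules

A *schedule* for $a$ is a set of positive integers $t_1<t_2<\cdots$ with two properties:

- $t_n/n\to m$;
- every finite word $g_1\cdots g_r$ occurs in the gap sequence $(t_{i+1}-t_i)$ with limiting frequency $a_{g_1}\cdots a_{g_r}$.

A renewal process with gap law $a$, started at a positive integer, is almost surely a schedule.

Let $b(a)$ be the largest number of pairwise disjoint schedules. Each schedule has density $1/m$, so $1\le b(a)\le m$.

**Proposition 1.**

1. If $a$ has bounded support and $a_1>0$, then $b(a)=1$.
2. If the support of $a$ consists of two points $k<l$, then $b(a)=k$.
3. If $a$ is geometric with parameter $p$, then $b(a)=\lfloor1/p\rfloor$.
4. If $m\ge3$ is an integer and $(a_{m-1},a_m,a_{m+1})=(\frac14,\frac12,\frac14)$, then $b(a)=m$.

*Proof.* 1) A schedule contains arbitrarily long runs of consecutive integers, arbitrarily far out. A second schedule has bounded gaps and cannot avoid them.

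2) The translates of one schedule by $0,\ldots,k-1$ are disjoint. Suppose there were $k+1$ disjoint schedules. Each stays in one residue class modulo $g=\gcd(k,l)$, so some class contains $k/g+1$ of them. After rescaling we may assume $g=1$.

The first schedule fills a residue class modulo $k$ on arbitrarily long intervals $J$, which we take beyond all the starting points. Since $l$ generates the integers modulo $k$, every other schedule makes fewer than $k$ gaps of length $l$ inside $J$. So all $k+1$ schedules have $|J|/k-O(1)$ points in $J$, which is impossible.

3) Assign the slots independently to $\lfloor1/p\rfloor$ disjoint sets, each with probability $p$, leaving a slot unassigned with the remaining probability. Each set is almost surely a schedule. The bound $b(a)\le m=1/p$ gives equality.

4) Let $(\xi_t)_{t\in\mathbb Z}$ be iid fair bits. Put $d(t)=1$ if $\xi_t\xi_{t+1}=01$, put $d(t)=-1$ if $\xi_{t-1}\xi_t=01$, and otherwise put $d(t)=0$. The map $t\mapsto t+d(t)$ is a product of disjoint transpositions, so $\varphi(t)=t+d(t)+m$ is a permutation of $\mathbb Z$.

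To compute $d(t)$, read $\xi_t$, and then read $\xi_{t+1}$ if $\xi_t=0$ or $\xi_{t-1}$ if $\xi_t=1$. In the first case $\varphi(t)\ge t+3$, and in the second $\varphi(t)\ge t+2$. Either way, later steps read only new bits. Hence the forward orbit of each $t$ has iid gaps with law $a$. Almost surely, then, the orbits partition the positive integers into schedules. There are finitely many, since each meets $[1,m+1]$, and their densities show that there are exactly $m$. ∎

## IV. Main result

### A. Definitions and notation

For a finite set $A$ of slots, let

$$K[\mathsf c](A)=\max I(\mathbf X_A;\mathbf Y_A),$$

where the maximum is over all laws of $\mathbf X_A$. We write $K(A)$ when the channel is $\mathsf c$. This quantity is unchanged by translating $A$. A Markov channel is indecomposable, so by [12, Secs. 4.6 and 5.9] its capacity is

$$C[\mathsf c]=\lim_{n\to\infty}\frac1nK([1,n]).$$

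For a fixed iid input law, $I[\mathsf c]$ denotes the limit of $\frac1nI(\mathbf X_{[1,n]};\mathbf Y_{[1,n]})$.

A *shape* is a finite set of integers whose least element is $0$.

### B. Result

**Theorem 1.** Let $a$ be a law on the positive integers with finite mean $m$.

1. Every Markov channel satisfies $I[\mathsf c^a]\le I[\mathsf c]$ for every iid input law.
2. Every Markov channel satisfies
$$C[\mathsf c^a]\le\frac{m}{b(a)}\,C[\mathsf c].$$
3. For every $\gamma<m/b(a)$, some Markov channel satisfies $C[\mathsf c^a]>\gamma\,C[\mathsf c]$.

In particular, $C[\mathsf c^a]\le C[\mathsf c]$ holds for all Markov channels if and only if $b(a)=m$.

The proof uses three lemmas. The first extends [5, Lemma 1] from intervals to arbitrary finite sets, and records the standard superadditivity of $K$.

**Lemma 1.** Let $A$ and $B$ be disjoint finite sets of slots.

1. $K(A\cup B)\ge K(A)+K(B)$. Consequently $K$ is monotone, and $K([1,n])\le nC[\mathsf c]$.
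2. For iid inputs, $I(\mathbf X_A;\mathbf Y_A)\le|A|\,I[\mathsf c]$.

*Proof.* For part 1, take independent optimal inputs on $A$ and $B$, and use

$$H(\mathbf X_{A\cup B}\mid\mathbf Y_{A\cup B})\le H(\mathbf X_A\mid\mathbf Y_A)+H(\mathbf X_B\mid\mathbf Y_B).$$

The last assertion of part 1 is Fekete's lemma.

For part 2, the chain rule and independence of the inputs give

$$I(\mathbf X_A;\mathbf Y_A)=\sum_{t\in A}I\big(X_t;\mathbf Y_A,\mathbf X_{A\cap(-\infty,t)}\big).$$

Let $r$ be the diameter of $A$. By stationarity, each term is at most $J=I(X_0;\mathbf Y_{[-r,r]},\mathbf X_{[-r,-1]})$. In the same expansion for $[1,n]$, at least $n-2r$ terms are at least $J$. Hence $J\le I[\mathsf c]$. ∎

The next lemma lets us prescribe what the receiver learns from every set of slots.

**Lemma 2.** Let $\mathcal T$ be a finite family of shapes. For each $T\in\mathcal T$, let $f_T$ be a function, possibly random, from $\mathcal X^T$ to a finite set. Define

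$$\mathbf Z_A=\big(f_T(\mathbf X_{t+T}):\ T\in\mathcal T,\ t\in\mathbb Z,\ t+T\subseteq A\big),$$

using an independent copy of $f_T$ for each pair $(t,T)$. There is a Markov channel with input alphabet $\mathcal X$ such that

$$I(\mathbf X_A;\mathbf Y_A)=I(\mathbf X_A;\mathbf Z_A)$$

for every finite $A$ and every input law. For deterministic functions, this equals $H(\mathbf Z_A)$.

The proof is in Appendix A. The last lemma, proved in Appendix B, detects the number $b(a)$ using finitely many finite sets.

**Lemma 3.** For every $\epsilon\in(0,1)$ there are an integer $N$ and a finite family $\mathcal T$ of $N$-point shapes with the following properties. First, $\Pr(R_N\in\mathcal T)\ge1-\epsilon$. Second, any collection of pairwise disjoint translates of members of $\mathcal T$ inside $[1,n]$ has at most

$$\nu(n)=\frac{b(a)\,n}{(1-\epsilon)mN}$$

members.

*Proof of Theorem 1.* Part 1 follows from (1) and Lemma 1, applied to each value of $R_n$.

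For part 2, fix $N$. Let $B_n=\{t_1,\ldots,t_n\}$ be the first $n$ points of a schedule. The sets $\{t_i,\ldots,t_{i+N-1}\}$ with $i$ in one residue class modulo $N$ are disjoint. Applying Lemma 1 to each class and adding gives

$$N\,K(B_n)\ge\sum_{i=1}^{n-N+1}K(\{t_i,\ldots,t_{i+N-1}\}).$$

By the word frequencies of a schedule, Fatou's lemma, and (1),

$$\liminf_{n\to\infty}\frac{K(B_n)}n\ge\frac{E[K(R_N)]}N\ge\frac{K[\mathsf c^a]([1,N])}N.\tag{2}$$

Now take $b=b(a)$ disjoint schedules, with initial segments $B_n^1,\ldots,B_n^b$. These segments lie in an interval of length $mn+o(n)$, so Lemma 1 gives

$$\sum_{j=1}^bK(B^j_n)\le(mn+o(n))\,C[\mathsf c].$$

Together with (2), this yields $b\,K[\mathsf c^a]([1,N])/N\le mC[\mathsf c]$. Letting $N\to\infty$ proves part 2.

For part 3, take $N$ and $\mathcal T$ from Lemma 3, and let $\mathcal X=\{1,\ldots,M\}$. Define $f_T(\mathbf x)=v$ if all entries of $\mathbf x$ equal $v$, and $f_T(\mathbf x)=0$ if they are not all equal. Let $\mathsf c$ be the channel of Lemma 2. This channel delivers a symbol exactly when the symbol is repeated on a translate of a shape in $\mathcal T$.

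We first bound $C[\mathsf c]$. Call a translate $t+T\subseteq[1,n]$ *active* if $f_T(\mathbf x_{t+T})\ne0$. There are at most $2^{n|\mathcal T|}$ possibilities for the set of active translates. Join two active translates if they intersect. All translates in a connected component deliver the same symbol. Choosing one translate from each component gives a disjoint collection, so there are at most $\nu(n)$ components.

Hence $\mathbf Z_{[1,n]}$ takes at most $2^{n|\mathcal T|}M^{\nu(n)}$ values, and

$$C[\mathsf c]\le|\mathcal T|+\frac{b\log M}{(1-\epsilon)mN}.\tag{3}$$

Over $\mathsf c^a$, send independent uniform symbols $V_1,\ldots,V_j$, repeating each one $N$ times. The slots occupied by $V_i$, translated to start at $0$, have the law of $R_N$. Whenever they form a member of $\mathcal T$, the symbol $V_i$ is a coordinate of $\mathbf Z_{R_{jN}}$. Lemma 2 therefore gives

$$I(\mathbf X;\mathbf Y\mid R_{jN})\ge(1-\epsilon)\,j\log M.$$

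By (1),

$$C[\mathsf c^a]\ge\frac{(1-\epsilon)\log M}{N}-H(a).\tag{4}$$

None of $N$, $\mathcal T$ and $H(a)$ depends on $M$. As $M\to\infty$, the ratio of the right side of (4) to that of (3) tends to $(1-\epsilon)^2m/b$. This exceeds $\gamma$ for small $\epsilon$. ∎

### C. Fixed sets of slots, and binary inputs

By Lemma 1, no finite set of slots beats the full channel under iid inputs. The same construction shows exactly which sets have this property under general inputs.

For a shape $A$, let $\nu_A(n)$ be the largest number of disjoint translates of $A$ in $[1,n]$. Its packing density is $\delta(A)=\lim_n|A|\,\nu_A(n)/n$.

**Theorem 2.** The smallest constant $\gamma$ such that $K(A)\le\gamma|A|\,C[\mathsf c]$ for all Markov channels is $1/\delta(A)$. In particular, $K(A)\le|A|\,C[\mathsf c]$ for all Markov channels if and only if $A$ tiles $\mathbb Z$ by translations.

*Proof.* Lemma 1 gives $\nu_A(n)K(A)\le nC[\mathsf c]$, so the constant $1/\delta(A)$ is valid. Conversely, use the channel above with $\mathcal T=\{A\}$. Then $K(A)\ge\log M$, while the count leading to (3) gives

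$$C[\mathsf c]\le1+\frac{\delta(A)\log M}{|A|}.$$

Letting $M\to\infty$ shows that no smaller constant is valid.

A tile has $\delta(A)=1$. If $\delta(A)=1$, optimal packings leave $o(n)$ slots of $[1,n]$ uncovered, so they completely cover arbitrarily long intervals. Compactness then gives a tiling. ∎

For instance, two translates of $\{0,1,3\}$ are disjoint exactly when they are at least 4 apart. The constant for this set is therefore $4/3$.

The preceding proofs let the input alphabet grow. For rare long pauses, binary inputs come arbitrarily close to the extremal gain, which is $m$ by Proposition 1.

**Theorem 3.** Fix real numbers $1<\gamma<m$. For an integer $l>m$, put $\mu=(m-1)/(l-1)$, and let $a_1=1-\mu$ and $a_l=\mu$. For all sufficiently large $l$, there is a Markov channel with binary inputs such that $C[\mathsf c^a]>\gamma\,C[\mathsf c]$.

The proof is in Appendix C.

### D. Discussion

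**Example 2.** Theorem 1 and Proposition 1 give the following exact values, for $0<\mu<1$ and $0<p\le1$.

| New transition matrix | Supremum of $C[\mathsf c^a]/C[\mathsf c]$ |
|---|---|
| $(1-\mu)\mathbf P+\mu\mathbf P^l$ | $1+\mu(l-1)$ |
| $p\mathbf P(\mathbf I-(1-p)\mathbf P)^{-1}$ | $1/(p\lfloor1/p\rfloor)$ |
| $(\mathbf P+2\mathbf P^2+\mathbf P^3)/4$ | $2$ |
| $(\mathbf P^2+\mathbf P^4)/2$ | $3/2$ |
| $(\mathbf P^2+2\mathbf P^3+\mathbf P^4)/4$ | $1$ |

In Example 1, skipping each state with probability $0.5$ never increases capacity, but skipping with probability $0.49$ can nearly double it. The last two rows show that the answer is not determined by the mean.

As $l\to\infty$, the first matrix tends to $(1-\mu)\mathbf P+\mu\bar{\mathbf P}$, where each row of $\bar{\mathbf P}$ is the steady-state law. This is the broken chain obtained in [5] by mixing $\mathsf c$ with itself. It gives no gain: once the breaks are revealed, the channel is a product of segments, and a segment of length $j$ carries at most $jC[\mathsf c]$ bits. There is no conflict with the table, because the extremal channels depend on $l$.

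Lemma 2 also shows how broad the model is. Taking $\mathcal T=\{[0,D]\}$, every finite-alphabet intersymbol-interference channel with memory $D$ has the same information rate, for every input process, as a channel whose state ignores the input.

Our channels have very many states and outputs. We have not determined the largest gain for a given law when the input alphabet or the number of states is fixed. Nor do we have a method for computing $b(a)$ for every law.

## Appendix

### A. Proof of Lemma 2

First consider one function $f$ of $N$ inputs. Identify $\mathcal X$ and the output set $\mathcal Z$ of $f$ with cyclic groups. A *key* consists of the following independent objects:

- a copy of $f$;
- a uniform shift $\boldsymbol\sigma\in\mathcal X^N$;
- uniform pads $e_i(\mathbf z)\in\mathcal Z$, for $1\le i\le N$ and $\mathbf z\in\mathcal X^N$.

The key defines the table

$$F(\mathbf z)=f(\mathbf z-\boldsymbol\sigma)+\sum_{i=1}^Ne_i(\mathbf z).$$

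The $i$th *share* for the input $x_i$ consists of the table $F$, the symbol $z_i^*=x_i+\sigma_i$, and all pads $e_i(\mathbf z)$ with $z_i=z_i^*$. It depends only on $x_i$ and the key.

Suppose some of the shares are observed. The observed symbols $z_i^*$ are uniform and independent of $f$. Given $f$ and $\boldsymbol\sigma$, the observed pads are independent and uniform. Each table entry containing an unobserved pad is also uniform, and is independent of the observed pads and of all other entries, because different entries use different pads.

If some share is missing, every entry contains an unobserved pad. The law of the observation then does not depend on $\mathbf x$.

If all shares are present, every entry except $F(\mathbf z^*)$ contains an unobserved pad, and

$$F(\mathbf z^*)=f(\mathbf x)+\sum_ie_i(\mathbf z^*).$$

The observation then determines $f(\mathbf x)$. It can also be generated from $f(\mathbf x)$ using independent randomness.

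We now build the channel. Take independent keys $\kappa_{t,T}$ for the functions $f_T$, for all $t\in\mathbb Z$ and $T\in\mathcal T$. Put $\kappa_t=(\kappa_{t,T})_{T\in\mathcal T}$, let $D$ be the largest element of any shape in $\mathcal T$, and set

$$S_t=(\kappa_{t-D},\ldots,\kappa_t).$$

This is a stationary finite Markov chain. It is regular on its support, because $S_{t+D+1}$ is independent of $S_t$.

For every $T=\{t_1<\cdots<t_N\}\in\mathcal T$ and every $i$, the output $Y_t$ lists the $i$th share for the input $X_t$ under the key $\kappa_{t-t_i,T}$. Thus $Y_t$ is a function of $X_t$ and $S_t$.

The key $\kappa_{t,T}$ issues one share in each slot of $t+T$, and none elsewhere. All of its shares appear in $\mathbf Y_A$ exactly when $t+T\subseteq A$. Since the keys are independent, $\mathbf Y_A$ determines $\mathbf Z_A$ and can be generated from it without knowing the input. The two mutual informations are therefore equal. ∎

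### B. Proof of Lemma 3

Let $\Xi\subseteq\mathbb Z$ be the stationary renewal set with gap law $a$. We use the standard facts that $\Xi$ is ergodic, that $\Pr(0\in\Xi)=1/m$, and that given $0\in\Xi$ its nonnegative part has the law of $\{\tau_1,\tau_2,\ldots\}$. Let $\rho_r$ be the law of $\Xi\cap[1,r]$, and write $b=b(a)$.

Let $J$ be an interval with at least $r$ points. Choose $[s+1,s+r]$ uniformly among its subintervals of length $r$. Call a set $B$ *$r$-good on $J$* if the law of $(B-s)\cap[1,r]$ is within $1/r$ of $\rho_r$ in total variation.

We claim that for some $r$, no interval has $b+1$ pairwise disjoint $r$-good sets. Suppose otherwise. For each $r$, take such an interval and such sets, and view all the sets through the same random subinterval. This gives $b+1$ disjoint random subsets of $[1,r]$, each with law within $1/r$ of $\rho_r$.

Their joint laws have a weak subsequential limit on the compact space $(\{0,1\}^{\mathbb N})^{b+1}$. Disjointness is a closed condition, so the limiting sets are almost surely disjoint. Each has the law of $\Xi\cap[1,\infty)$, and is thus almost surely a schedule. This contradicts the definition of $b$ and proves the claim.

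Fix such an $r$. By the ergodic theorem, there is $h\ge r$ for which

$$\theta=\Pr(\Xi\text{ is }r\text{-good on }[1,h])>1-\epsilon.$$

For a shape $T$, let $g(T)$ count the intervals of length $h$ inside $[0,\max T]$ on which $T$ is $r$-good. Apply the ergodic theorem again, on the positive-probability event $0\in\Xi$. Since $\tau_N/N\to m$, we get $g(R_N)/N\to\theta m$ almost surely. For large $N$, therefore,

$$\Pr\big(g(R_N)\ge(1-\epsilon)mN\big)>1-\epsilon.$$

Among the $N$-point shapes with $g(T)\ge(1-\epsilon)mN$, choose a finite family $\mathcal T$ of probability at least $1-\epsilon$.

Consider disjoint translates of members of $\mathcal T$ inside $[1,n]$. Each is $r$-good on at least $(1-\epsilon)mN$ intervals of length $h$ in $[1,n]$. There are at most $n$ such intervals, and by the claim each is counted at most $b$ times. So there are at most $\nu(n)$ translates. ∎

### C. Proof of Theorem 3

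We encode a large symbol as a periodic binary word. Choose $\epsilon\in(0,\frac12)$ with $(1-\epsilon)(1-2\epsilon)m>\gamma$. An integer $k$ and a number $\eta\in(0,1)$ will be chosen independently of $l$. Put $N=kl$ and $L=\lfloor\eta l\rfloor$.

*Shapes.* The *core* of a shape $T$ is

$$T^\circ=\{t:[t,t+2L-1]\subseteq T\}.$$

Let $\mathcal T$ consist of the $N$-point shapes such that

- (i) $\max T\le2mN$;
- (ii) $T^\circ\cap[0,\epsilon mN]$ contains $3l$ consecutive integers;
- (iii) every set of $3l$ consecutive integers in $[0,(1-\epsilon)mN]$ meets $T^\circ$.

We choose $k$ and $\eta$ so that $\Pr(R_N\in\mathcal T)\ge1-\epsilon$ for all large $l$. As $l\to\infty$, the indices of the long gaps of $R_N$, divided by $l$, converge in law to a Poisson process of rate $m-1$ on the real interval $[0,k]$. Thus the runs of consecutive integers in $R_N$, scaled by $1/l$, become real intervals of total length $k$, separated by gaps of length 1. Their lengths come from an iid exponential sequence, stopped when the total reaches $k$.

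In this limit, the following two events have probability tending to 1 as $k\to\infty$:

- the total span lies strictly between $(1-\epsilon)mk$ and $2mk$;
- some run of length greater than 5 ends before $\epsilon mk$.

Fix $k$ so that both hold with probability greater than $1-\epsilon/2$. Then fix $\eta$ so that all runs are longer than $2\eta$ with probability greater than $1-\epsilon/2$.

For large $l$, it follows that with probability at least $1-\epsilon$ three things hold. The maximum of $R_N$ lies between $(1-\epsilon)mN$ and $2mN$, a run of at least $5l$ points lies in $[0,\epsilon mN]$, and every run has at least $2L$ points. Then (i) and (ii) hold. So does (iii), because the core contains $0$, its consecutive points are at most $l+2L-1<3l$ apart, and its last point is within $2L$ of $\max R_N$.

*The channel.* A binary word has a *square at $t$* if $x_s=x_{s+L}$ for $t\le s<t+L$. The *value* of the square is the class of $x_t\cdots x_{t+L-1}$ under cyclic rotation. Number the values $1,\ldots,M$, where $2^L/L\le M\le2^L$.

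Let $f_T(\mathbf x)=v$ if $\mathbf x$ has a square of value $v$ at every point of $T^\circ$, and let $f_T(\mathbf x)=0$ if there is no such $v$. Let $\mathsf c$ be the binary-input channel of Lemma 2.

In each block of $N$ uses of $\mathsf c^a$, send an independent uniform value by repeating a word of that class periodically. Consecutive occupied slots are consecutive channel uses, so the value is delivered whenever the block's shape is in $\mathcal T$. Hence (4) holds. Since $H(a)\to0$ as $l\to\infty$,

$$\liminf_{l\to\infty}C[\mathsf c^a]\ge\frac{(1-\epsilon)\eta}{k}.\tag{5}$$

*The capacity of $\mathsf c$.* We count the values of $\mathbf Z_{[1,n]}$, starting with the set of active translates. If there are squares at $t<t'\le t+L$, then $x_s=x_{s+L}$ for all $t\le s<t'+L$. So there are squares at all intermediate positions, and they have the same value.

Cut $[1,n]$ into cells of $L$ positions, the last possibly shorter. Within a cell, the positions of squares form an interval and have a single value. For each cell, record this interval, in at most $(L+1)^2$ ways. Also record which of the next $d=\lceil2mN/L\rceil$ cells have the same value. By (i), these records determine the active translates.

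Next let $t+T$ and $t'+T'$ be active, with $0\le t'-t\le w$, where $w=\lfloor(1-2\epsilon)mN\rfloor$. By (ii), the core of $t'+T'$ contains $3l$ consecutive integers inside $t+[0,(1-\epsilon)mN]$. By (iii), these meet the core of $t+T$. The two translates therefore deliver the same value. Thus one value suffices for each interval of $w$ starting positions.

It follows that $\mathbf Z_{[1,n]}$ takes at most

$$\big((L+1)^2\,2^d\big)^{\lceil n/L\rceil}M^{\lceil n/w\rceil}$$

values, and so

$$C[\mathsf c]\le\frac{2\log(L+1)+d}{L}+\frac Lw.$$

As $l\to\infty$, the number $d$ stays bounded, and the right side tends to $\eta/((1-2\epsilon)mk)$. Comparison with (5), and the choice of $\epsilon$, give $C[\mathsf c^a]>\gamma\,C[\mathsf c]$ for all large $l$. ∎
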